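\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Iterated Limits of R\'enyi Entropy]{A Short Proof of the Theorem on Iterated Limits of R\'enyi Entropy over Countably Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk proved that, for every distribution $\mathcal P$ on $\mathbb Z_+$ and every $r\in[0,\infty]$, some sequence $\mathcal P_n$ tending to $\mathcal P$ in total variation satisfies $\lim_{n\to\infty}\lim_{\alpha\to1+}H_\alpha(\mathcal P_n)=H(\mathcal P)+r$, while the opposite order of limits always gives the Shannon entropy $H(\mathcal P)$. We give a short, self-contained proof. The limit in $\alpha$ comes from a two-sided bound obtained by applying $\log x\le x-1$ twice, and the sequence is given by one explicit formula. Infinite support, infinite entropy and $r=\infty$ need no separate treatment, and each $\mathcal P_n$ has finite support.
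\end{abstract}

\maketitle

\section{Introduction}

The entropies introduced by R\'enyi \cite{renyi} form a one-parameter family that contains Shannon entropy as a limiting case. For a probability distribution $\mathcal P=(p_1,p_2,\ldots)$ on the positive integers $\mathbb Z_+$ and an order $\alpha\ge0$, $\alpha\neq1$, write
\begin{equation}
\label{eq_def}
 H_\alpha(\mathcal P)=\frac{\log S_\alpha(\mathcal P)}{1-\alpha},
 \qquad
 S_\alpha(\mathcal P)=\sum_{i:\,p_i>0}p_i^\alpha .
\end{equation}
For $\alpha>1$ we have $0<S_\alpha(\mathcal P)\le1$, so $H_\alpha(\mathcal P)$ is finite. The Shannon entropy, which may be infinite, is
\begin{equation}
 H(\mathcal P)=\sum_{i=1}^\infty\eta(p_i),
 \qquad \eta(x)=-x\log x,\quad \eta(0)=0 .
\end{equation}
Logarithms are natural, since a change of base only multiplies all entropies by the same positive constant. The notation $\mathcal P_n\to\mathcal P$ refers to the total variation distance $\lVert\mathcal P-\mathcal Q\rVert_1=\sum_i|p_i-q_i|$.

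Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk \cite[Theorem 4.2]{kss} showed that passing to the limits $\alpha\to1+$ and $\mathcal P_n\to\mathcal P$ in the two possible orders can give $H(\mathcal P)+r$ and $H(\mathcal P)$, for any prescribed $r\in[0,\infty]$. Their proof combines three facts. The first is the continuity of $H_\alpha$ in $\mathcal P$ for $\alpha>1$. The second, which they quote from Ho and Yeung \cite{hy}, is that Shannon entropy can jump by a prescribed amount. The third is that $H_\alpha(\mathcal P)\to H(\mathcal P)$ as $\alpha\to1+$. For finite entropy they obtain it by l'H\^opital's rule, termwise differentiation and uniform convergence. For infinite entropy they use a second argument, which merges the tail of $\mathcal P$ into one mass and invokes the lower semicontinuity of $H$.

A shorter route to the third fact is available from van Erven and Harremo\"es \cite[Equation (4) and Theorem 5]{eh}, who prove the corresponding limit for R\'enyi divergence. They compare the logarithm with its linearization, using dominated convergence and a Taylor estimate, and then apply monotone convergence to difference quotients.

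We keep the division into three facts and prove each of them directly in a few lines. The main simplification is that the indeterminate form $0/0$ at $\alpha=1$ is never evaluated. Instead, $H_\alpha(\mathcal P)$ is enclosed between $-\sum_ip_i^\alpha\log p_i$ and $-\sum_ip_i\log p_i$, two nonnegative series whose terms agree in the limit. The jump is produced by truncating $\mathcal P$, appending a block of equal masses and normalizing, so its size can be read off from an exact formula.

The tools are familiar. Lemma \ref{lem_bounds} is Gibbs' inequality, applied in both directions to $\mathcal P$ and its escort distribution $(p_i^\alpha/S_\alpha(\mathcal P))_i$. Its upper bound is classical, and related identities for escort distributions appear in \cite[Section 3.2]{vp}. The estimate in Theorem \ref{th_cont} is standard. The block of $n$ small equal masses is the device of Ho and Yeung \cite{hy}, and the case of a point mass with block weight $r/\log n$ is also written out in \cite[Remark 3.11]{itv}. Replacing the tail of $\mathcal P$ is used in \cite[Theorem 3.2]{kss}. Theorem \ref{th_jump} should be regarded as a version of these constructions, and we claim no priority for it. Our contribution is the resulting proof, which uses none of the cited results.

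\section{Continuity and discontinuity in the distribution}

We begin with the orders above $1$.

\begin{theorem}
\label{th_cont}
If $\alpha>1$ and $\mathcal P_n\to\mathcal P$, then $H_\alpha(\mathcal P_n)\to H_\alpha(\mathcal P)$.
\end{theorem}

\begin{proof}
By the mean value theorem, $|x^\alpha-y^\alpha|\le\alpha|x-y|$ for $x,y\in[0,1]$. Hence
$|S_\alpha(\mathcal P_n)-S_\alpha(\mathcal P)|\le\alpha\lVert\mathcal P_n-\mathcal P\rVert_1\to0$.
Since $S_\alpha(\mathcal P)>0$, we may take logarithms.
\end{proof}

Shannon entropy behaves differently, because a weight $\varepsilon$ spread evenly over $n$ symbols contributes $\eta(\varepsilon)+\varepsilon\log n$ to it.

\begin{theorem}
\label{th_jump}
For every distribution $\mathcal P$ on $\mathbb Z_+$ and every $r\in[0,\infty]$, there are finitely supported distributions $\mathcal P_n\to\mathcal P$ with $H(\mathcal P_n)\to H(\mathcal P)+r$.
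\end{theorem}

\begin{proof}
For $n\ge2$ put $\varepsilon_n=\min\{r,\sqrt{\log n}\}/\log n$, so that $\varepsilon_n\to0$ and $\varepsilon_n\log n\to r$. Let
\begin{equation}
\label{eq_construction}
 \mathcal P_n=\frac1{z_n}\Big(p_1,\ldots,p_n,
 \underbrace{\frac{\varepsilon_n}{n},\ldots,\frac{\varepsilon_n}{n}}_{n\text{ times}},0,0,\ldots\Big),
 \qquad z_n=\sum_{i=1}^np_i+\varepsilon_n .
\end{equation}
Since $z_n\to1$, this defines a distribution for all large $n$, and we start the sequence there. We have
$\lVert z_n\mathcal P_n-\mathcal P\rVert_1\le\varepsilon_n+\sum_{i>n}p_i\to0$,
and therefore $\mathcal P_n\to\mathcal P$. Substituting \eqref{eq_construction} into the definition of $H$ gives
\begin{equation}
 H(\mathcal P_n)=\log z_n+\frac1{z_n}\bigg(\sum_{i=1}^n\eta(p_i)+\eta(\varepsilon_n)+\varepsilon_n\log n\bigg).
\end{equation}
The three terms in parentheses tend in $[0,\infty]$ to $H(\mathcal P)$, $0$ and $r$, respectively. As $z_n\to1$, the claim follows.
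\end{proof}

\section{The limiting case $\alpha\to1+$}

The following bounds control the dependence on the order. In this section, sums run over the indices $i$ with $p_i>0$.

\begin{lemma}
\label{lem_bounds}
For every distribution $\mathcal P$ on $\mathbb Z_+$ and every $\alpha>1$,
\begin{equation}
\label{eq_bounds}
 -\sum_ip_i^\alpha\log p_i\;\le\;H_\alpha(\mathcal P)\;\le\;-\sum_ip_i\log p_i .
\end{equation}
\end{lemma}

\begin{proof}
Put $q_i=p_i^\alpha/S_\alpha(\mathcal P)$. Then $\sum_iq_i=1$, $q_i\ge p_i^\alpha$, and by \eqref{eq_def}
\begin{equation}
 \log\frac{q_i}{p_i}=(\alpha-1)\big(H_\alpha(\mathcal P)+\log p_i\big).
\end{equation}
The inequality $\log x\le x-1$, at $x=q_i/p_i$ and at $x=p_i/q_i$, therefore gives
\begin{equation}
 p_i\big(H_\alpha(\mathcal P)+\log p_i\big)
 \;\le\;\frac{q_i-p_i}{\alpha-1}\;\le\;
 q_i\big(H_\alpha(\mathcal P)+\log p_i\big).
\end{equation}
Sum over $i$. This is legitimate because the two series containing $\log p_i$ have terms of one sign, and the others converge absolutely. The middle sum is zero, so
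$-\sum_iq_i\log p_i\le H_\alpha(\mathcal P)\le-\sum_ip_i\log p_i$.
Finally, $-q_i\log p_i\ge-p_i^\alpha\log p_i$.
\end{proof}

\begin{theorem}
\label{th_limit}
For every distribution $\mathcal P$ on $\mathbb Z_+$, of finite or infinite entropy,
$\lim_{\alpha\to1+}H_\alpha(\mathcal P)=H(\mathcal P)$.
\end{theorem}

\begin{proof}
Keep only the terms with $i\le N$ on the left of \eqref{eq_bounds}; the discarded terms are nonnegative. This gives
\begin{equation}
 \sum_{i\le N}\eta(p_i)\le\liminf_{\alpha\to1+}H_\alpha(\mathcal P)
 \le\limsup_{\alpha\to1+}H_\alpha(\mathcal P)\le H(\mathcal P).
\end{equation}
Now let $N\to\infty$.
\end{proof}

We arrive at \cite[Theorem 4.2]{kss}, with the addition that the approximating distributions have finite support.

\begin{theorem}
\label{th_main}
Fix a distribution $\mathcal P$ on $\mathbb Z_+$ and $r\in[0,\infty]$. Some sequence of finitely supported distributions $\mathcal P_n\to\mathcal P$ satisfies
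\begin{equation}
\label{eq_first}
 \lim_{n\to\infty}\lim_{\alpha\to1+}H_\alpha(\mathcal P_n)=H(\mathcal P)+r .
\end{equation}
Every sequence of distributions $\mathcal P_n\to\mathcal P$ satisfies
\begin{equation}
\label{eq_second}
 \lim_{\alpha\to1+}\lim_{n\to\infty}H_\alpha(\mathcal P_n)=H(\mathcal P).
\end{equation}
\end{theorem}

\begin{proof}
The inner limit in \eqref{eq_first} is $H(\mathcal P_n)$ by Theorem \ref{th_limit}, so the sequence of Theorem \ref{th_jump} has the required property. The inner limit in \eqref{eq_second} is $H_\alpha(\mathcal P)$ by Theorem \ref{th_cont}, and it tends to $H(\mathcal P)$ by Theorem \ref{th_limit}.
\end{proof}

\begin{remark}
No value below $H(\mathcal P)$ can occur in \eqref{eq_first}. Indeed, if $\mathcal P_n\to\mathcal P$, then Lemma \ref{lem_bounds} and Theorem \ref{th_cont} give $\liminf_nH(\mathcal P_n)\ge H_\alpha(\mathcal P)$ for each $\alpha>1$, and we may let $\alpha\to1+$. Thus the lower semicontinuity of Shannon entropy, an input to the proof in \cite{kss}, is a consequence here.
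\end{remark}

\section{Conclusions}

The theorem of Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk follows from the Lipschitz bound for $x^\alpha$ on $[0,1]$, the inequality $\log x\le x-1$, and the explicit sequence \eqref{eq_construction}. The two iterated limits along this sequence differ exactly when $H(\mathcal P)<\infty$ and $r>0$. Since each $\mathcal P_n$ has finite support, its R\'enyi entropies of all orders $\alpha\ge0$ are finite. The argument therefore also proves the stronger form of the theorem mentioned in the conclusions of \cite{kss}, including the case $r=\infty$.

\begin{thebibliography}{9}

\bibitem{renyi}
A.~R\'enyi, \emph{On Measures of Entropy and Information}, in Proc. 4th Berkeley Sympos. Math. Statist. and Prob., 1961, vol.~I, pp.~547--561.

\bibitem{kss}
M.~Kova\v{c}evi\'c, I.~Stanojevi\'c and V.~\v{S}enk, \emph{Some Properties of R\'enyi Entropy over Countably Infinite Alphabets}, arXiv:1106.5130, version dated January 30, 2013.

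\bibitem{hy}
S.-W.~Ho and R.~W.~Yeung, \emph{On the Discontinuity of the Shannon Information Measures}, IEEE Trans. Inf. Theory, 2009, vol.~55, no.~12, pp.~5362--5374.

\bibitem{eh}
T.~van Erven and P.~Harremo\"es, \emph{R\'enyi Divergence and Kullback--Leibler Divergence}, IEEE Trans. Inf. Theory, 2014, vol.~60, no.~7, pp.~3797--3820; arXiv:1206.2459.

\bibitem{vp}
F.~J.~Valverde-Albacete and C.~Pel\'aez-Moreno, \emph{The Case for Shifting the R\'enyi Entropy}, arXiv:1811.06122, 2018.

\bibitem{itv}
G.~Iommi, M.~Todd and A.~Velozo, \emph{Upper Semi-Continuity of Entropy in Non-Compact Settings}, arXiv:1809.10022, version dated October 11, 2018.

\end{thebibliography}

\end{document}
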